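# Distributed Source Coding for Regression with Compressed Covariates: The Rates of Reconstruction and Learning Add Up

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the regression model $X=f(Y)+N$, Wei, Dupraz and Mary compress the responses and give the covariates to the decoder. They find that every positive rate preserves the order of the excess generalization error, and that reconstruction and regression do not compete for rate. We exchange the two terminals and show that both conclusions are reversed. For Sobolev regression of smoothness $s$ in dimension $d$, a message of $B$ nats about $n$ covariates is asymptotically worth $\min\{n,(2s+d)B/(d\ln B)\}$ uncompressed samples. This holds with the exact minimax constant, however large $n$ is compared with $B$. If the decoder must also reconstruct the covariates, the minimum rate is the Wyner–Ziv rate plus the rate needed for regression alone. We also determine the exact cost of serving several smoothness levels with one encoder, and the exact constant for polynomial regression of large order. All converses apply to arbitrary block codes.

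## I. Introduction

### A. Context and problem

The covariates and responses of a training set are often recorded at different places. Wei, Dupraz and Mary [1] study this situation for the model $X=f(Y)+N$ with Gaussian noise. Their encoder compresses the responses $X$, and their decoder holds the covariates $Y$. At every positive rate, their excess generalization error has the same order as without compression: $k/n$ for $k$ parameters and $n^{-4/5}$ for kernel regression. The same code attains the Wyner–Ziv rate-distortion function, so they find no trade-off between learning and reconstruction.

The model is not symmetric in $X$ and $Y$, and in many systems the data flow the other way. For instance, a base station that builds a radio map measures the received powers itself, and it is the user positions that must be transmitted. We therefore ask: *if the covariates are compressed and the responses are the side information, what does regression cost, and how much of this cost can be shared with reconstruction?*

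Consistency is easy to obtain, since a vanishing rate suffices to describe a growing number of covariates accurately. The question concerns the speed at which the generalization error reaches its limit, and the constant in that speed.

### B. Related works

Raginsky [2] introduced learning from compressed responses, and [1], [3] improved his bound for regression. Our architecture is that of Ahlswede and Burnashev [4], who treat a fixed parametric model through a multi-letter Fisher information. The survey [5] covers this line of work, and [6] gives lower bounds for estimating a correlation.

The closest result is due to Liu [7]. He estimates a Hölder joint density at one point when its two arguments are observed at different terminals. He shows, up to constant factors, that one-way protocols with $B$ bits have risk $(B/\log B)^{-2s/(2s+d)}$ and that interaction removes the logarithm. A logarithmic loss of this form thus appears first in [7]. That work does not treat a global loss, exact constants or a reconstruction constraint.

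Zhu and Lafferty [8] obtain a quantized version of Pinsker's theorem for an encoder that sees all the data. Distributed regression with complete pairs at each terminal is studied in [9], and linear regression from one-bit data in [10]. To our knowledge, no sharp constant is known for non-parametric regression from compressed covariates.

We borrow several tools. Bounding the trace of the Fisher information under a communication constraint follows [11]. Revealing a variable that makes the terminals conditionally independent is a device of [12]. The single-letterization in Appendix E is that of Ahlswede and Csiszár [13]. Our priors are variants of those of Pinsker [14] and of Golubev and Nussbaum [15].

### C. Contributions

Our main tool is a finite-length inequality, Lemma 2. It bounds the Fisher information of any code by the number of covariates whose information density is large. It also shows that these large values must be paid for out of the rate left over after reconstruction.

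From it we obtain a lower bound for every parametric model, which is tight for polynomial regression (Theorem 1). We also obtain the exact region for non-parametric regression, including the case of several smoothness levels (Theorem 2). A second argument removes every relation between the message length and the sample size (Theorem 3).

Sections II and III give the model and the definitions. Section IV treats fixed rates, and Section V treats arbitrary message lengths.

## II. Regression problem

### A. Notation

Logarithms are natural. Sequences of length $n$ are in bold, and $\|\cdot\|$ is the Euclidean norm. The norm of $L^2(P_Y)$ is $\|\cdot\|_2$. We write $\mathsf D(\cdot\|\cdot)$ for relative entropy, $\nu[g]=\int g\,d\nu$, and $a\sim b$ if $a/b\to1$. The letter $C$ denotes constants.

### B. Source definitions

The pairs $(X_i,Y_i)$ are i.i.d., with $Y\in[0,1]^d$ of known law $P_Y$ and
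$$X=f(Y)+N,\qquad N\sim\mathcal N(0,\sigma^2)\text{ independent of }Y,\qquad\sigma>0.$$
We write $f=f_0+u$, where $f_0$ is a known continuous function and $u$ is an unknown element of a class $\mathcal U$.

### C. Parametric regression

Here $\mathcal U$ is the span of bounded functions $h=(h_0,\dots,h_{k-1})^T$, taken orthonormal in $L^2(P_Y)$. For a probability measure $\mu$ on $[0,1]^d$, let $\Sigma_\mu=\mu[hh^T]$. Define
$$\Upsilon_k=\inf_\mu\operatorname{Tr}\Sigma_\mu^{-1}\le k.$$
This is the smallest integrated variance that an experimental design can attain.

### D. Non-parametric regression

Here $P_Y$ is uniform. Let $u_\ell$, $\ell\in\mathbb Z^d$, be the Fourier coefficients of $u$, and let $|u|_s^2=\sum_\ell\|2\pi\ell\|^{2s}|u_\ell|^2$. For $s,L>0$, the class is
$$\mathcal S(s,L)=\{u:\ |u|_s^2\le L,\ \|u\|_\infty\le1\}.$$
With $\mathrm{vol}_d$ the volume of the unit ball, set
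$$\alpha=\frac d{2s+d},\qquad\kappa=\frac{s}{s+d}\,\frac{\mathrm{vol}_d}{(2\pi)^d},\qquad\mathcal P(m)=\Big(\frac L\alpha\Big)^{\alpha}\Big(\frac{\kappa\sigma^2}m\Big)^{1-\alpha}.$$
This is Pinsker's asymptotic minimax risk for $m$ uncompressed samples [14]. The associated cut-off and filter are
$$\Omega=\Big(\frac{mL}{\alpha\kappa\sigma^2}\Big)^{1/(2s+d)},\qquad\gamma_\ell=\big(1-\|2\pi\ell/\Omega\|^s\big)_+.$$
Direct substitution and Riemann sums give, as $m\to\infty$,
$$L\Omega^{-2s}=\alpha\mathcal P(m),\qquad\frac{\sigma^2}m\sum_\ell\gamma_\ell\sim\mathcal P(m),\qquad\frac{\sigma^2}m\sum_\ell\gamma_\ell^2\sim(1-\alpha)\mathcal P(m).\tag{1}$$
For each pair $\pm\ell\ne0$, we let $h_\ell,h_{-\ell}$ be $\sqrt2\cos(2\pi\ell^Ty)$ and $\sqrt2\sin(2\pi\ell^Ty)$, so that $h_\ell^2+h_{-\ell}^2=2$.

## III. Coding scheme for regression

### A. Training and inference phases

During training, the encoder observes $\boldsymbol Y$ and sends one message. From this message and $\boldsymbol X$, the receiver forms a reconstruction $\hat{\boldsymbol Y}$ and a predictor $\hat f$. During inference, $\hat f$ is evaluated on an independent, uncompressed pair $(\tilde X,\tilde Y)$.

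### B. Generalization error

As in [1], the generalization error $G$ is the conditional mean of $(\tilde X-\hat f(\tilde Y))^2$ given the training phase. We study its excess
$$\mathcal E(f)=\mathbb E_f[G]-\sigma^2=\mathbb E_f\|\hat f-f\|_2^2,$$
together with the distortion $\mathcal D(f)=\frac1n\sum_i\mathbb E_f\|Y_i-\hat Y_i\|^2$.

### C. Coding scheme

**Definition 1.** An $(n,B)$ code consists of an encoder that maps $\boldsymbol Y$ to one of at most $e^B$ messages, and a receiver that maps the message and $\boldsymbol X$ to $(\hat{\boldsymbol Y},\hat f)$. They may share a random seed independent of the data.

Let $W$ denote the message together with the seed. Our converses use the size of the message only through $I(\boldsymbol Y;W)\le B$.

The value of the side information depends on $f$. We therefore state the trade-off on the slowly shrinking neighborhoods
$$\mathcal F_n=\{f_0+u:\ u\in\mathcal U,\ \|u\|_\infty\le1/\ln n\}.$$

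**Definition 2.** The triple $(R,D,\delta_n)$ is achievable for $\mathcal U$ if there are $(n,nR+o(n))$ codes with
$$\sup_{\mathcal F_n}\mathcal D(f)\le D+o(1),\qquad\sup_{\mathcal F_n}\mathcal E(f)\le(1+o(1))\delta_n.$$

The Wyner–Ziv function at $f_0$ is $R_{WZ}(D)=\inf I(Y;U|X)$. The infimum is over Markov chains $U-Y-X$ and maps $\hat y$ with $\mathbb E_{f_0}\|Y-\hat y(U,X)\|^2\le D$. Throughout, $D>0$ and
$$\Delta=R-R_{WZ}(D).$$
Taking $D\ge d$ removes the reconstruction constraint and gives $\Delta=R$.

## IV. Asymptotic analysis

### A. Rate-distortion-generalization error regions

For parametric regression, let $c_k(R,D)$ be the infimum of the constants $c$ for which $(R,D,c/n)$ is achievable.

**Theorem 1 (Parametric regression).** *Let $\Delta>0$.*

*(a) For every sequence of models with $\Upsilon_k\to\infty$,*
$$c_k(R,D)\ge(1-o(1))\,\frac{\sigma^2\,\Upsilon_k\ln\Upsilon_k}{R-R_{WZ}(D)}.$$

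*(b) Let $d=1$, let $P_Y$ have a continuous positive density $p$ on $[0,1]$, and let $\mathcal U$ be the polynomials of degree less than $k$. With $\rho(y)=1/(\pi\sqrt{y(1-y)})$, as $k\to\infty$,*
$$c_k(R,D)\sim\Big(\int_0^1\sqrt{p\rho}\Big)^2\,\frac{\sigma^2\,k\ln k}{R-R_{WZ}(D)}.$$

For uniform $p$, the prefactor in (b) is about $0.914$. It is less than one because the encoder can choose which samples to describe. This design problem is classical; see [16].

**Theorem 2 (Non-parametric regression).** *Consider classes $\mathcal S(s_j,L_j)$, $j=1,\dots,J$, with exponents $\alpha_j$ and Pinsker risks $\mathcal P_j$, and let $\phi_j>0$. The triples*
$$\big(R,\ D,\ \mathcal P_j(\phi_j\,n/\ln n)\big),\qquad j=1,\dots,J,$$
*are achievable for the respective classes with one common sequence of encoders if and only if*
$$R\ \ge\ R_{WZ}(D)+\operatorname{Area}\Big(\bigcup_{j=1}^J[0,\alpha_j]\times[0,\phi_j]\Big).\tag{2}$$
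*If $f_0$ is constant, the same statement holds without the restriction $\|u\|_\infty\le1/\ln n$.*

The receiver may depend on $j$. For $J=1$ and $\Delta>0$, the optimal excess error is $\mathcal P(n\Delta/(\alpha\ln n))$, which has order $(\ln n/n)^{2s/(2s+d)}$.

### B. Proof of Theorem 1 and Theorem 2

#### 1) Achievability

The message has two parts. For the first, take a Wyner–Ziv code for $f_0$ of fixed block length, with rate at most $R_{WZ}(D)+\epsilon$ and distortion at most $D+\epsilon$ (Appendix A). Apply it to consecutive blocks. The law of one block converges in total variation to its law under $f_0$, uniformly on $\mathcal F_n$. Since the distortion is bounded, it is at most $D+\epsilon+o(1)$ on $\mathcal F_n$. We let $\epsilon\to0$ slowly. If $f_0$ is constant, this code need not use $\boldsymbol X$, and it works for every $f$.

The second part describes a small fraction of the covariates finely. Appendix C gives it for Theorem 1(b). For Theorem 2, we use the following lemma, proved in Appendix D.

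**Lemma 1.** *Let $K$ be a power of two in $[\Omega\ln m,2\Omega\ln m]$. Suppose that, for each $i\le m$, the receiver knows which cube of the grid of side $1/K$ contains $Y_i$. Then it can attain $\mathcal E(f_0+u)\le(1+o(1))\mathcal P(m)$ uniformly over $u\in\mathcal S(s,L)$.*

Each such description takes $d\ln K\sim\alpha\ln m$ nats. Let $m_j=\lceil\phi_jn/\ln n\rceil$. Describe $Y_i$ on the finest grid required by a class $j$ with $i\le m_j$. The grids are nested, so this serves all classes. The length is
$$(1+o(1))\ln n\sum_{i\le\max_jm_j}\max\{\alpha_j:m_j\ge i\},$$
which is asymptotic to $n$ times the area in (2).

#### 2) The Fisher information of an arbitrary code

For a bounded vector-valued function $g$, let $\mathcal I_f(g)$ be the trace of the Fisher information matrix of $(W,\boldsymbol X)$ in the family $f+\theta^Tg$ at $\theta=0$. The law of $(\boldsymbol Y,W)$ does not depend on $\theta$, so
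$$\mathcal I_f(g)=\frac1{\sigma^4}\,\mathbb E\Big\|\mathbb E\Big[\sum_ig(Y_i)N_i\,\Big|\,W,\boldsymbol X\Big]\Big\|^2.\tag{3}$$
In particular, $\mathcal I_f(g)\le n/\sigma^2$ if $\|g\|\le1$ everywhere. For a finite partition $\mathcal Q$ of $[0,1]^d$, let $Q_i$ be the cell containing $Y_i$.

**Lemma 2.** *Fix an $(n,B)$ encoder, a partition $\mathcal Q$, a number $\epsilon\in(0,1)$, and functions $f_1,\dots,f_J$ bounded by $F$. There is a non-increasing function $\Psi:[0,\infty)\to[0,n]$ with*
$$\int_0^\infty\Psi(t)\,dt\le B-I_{f_1}(\boldsymbol Q;W|\boldsymbol X)\tag{4}$$
*and the following property. For every $j$, every $t\ge0$, and every $g$ with $\|g\|\le1$ everywhere and $P_Y[gg^T]\preceq\lambda I$,*
$$(1-\epsilon)\sigma^2\,\mathcal I_{f_j}(g)\le\Psi(t)+n\sqrt{\Gamma\lambda e^{t+1}},\qquad\Gamma=|\mathcal Q|\Big(1+\frac{2F}{\sqrt{2\pi\epsilon\sigma^2}}\Big)^J.\tag{5}$$

*Proof.* Realize the $J$ models with the same $(\boldsymbol Y,W)$ and independent noises. Split each noise as $N_{ji}=N'_{ji}+N''_{ji}$, with independent Gaussian terms of variances $\epsilon\sigma^2$ and $(1-\epsilon)\sigma^2$. Define
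$$V_i=\big(Q_i,\ f_1(Y_i)+N'_{1i},\dots,f_J(Y_i)+N'_{Ji}\big),\qquad\mu_i=P_{Y_i|V_i},\qquad\nu_i=P_{Y_i|W,\boldsymbol V}.$$

Let $\boldsymbol X$ be the responses of model 1. The $Y_i$ are independent given $\boldsymbol V$, and $W-\boldsymbol Y-\boldsymbol V-(\boldsymbol Q,\boldsymbol X)$ is a Markov chain. Hence
$$\sum_i\mathbb E\,\mathsf D(\nu_i\|\mu_i)\le I(\boldsymbol Y;W|\boldsymbol V)\le I(\boldsymbol Y;W|\boldsymbol Q,\boldsymbol X)\le B-I_{f_1}(\boldsymbol Q;W|\boldsymbol X).$$
Let $w_i=d\nu_i/d\mu_i$, and count the large information densities:
$$\Psi(t)=\sum_i\mathbb P[\ln w_i(Y_i)>t+1].$$
Since $w(\ln w-1)_+\le w\ln w-w+1$,
$$\int_0^\infty\Psi=\sum_i\mathbb E\,\mu_i[w_i(\ln w_i-1)_+]\le\sum_i\mathbb E\,\mathsf D(\nu_i\|\mu_i).$$
This proves (4).

Now consider model $j$ and omit that index. We have $\mathbb E[N_i''|W,\boldsymbol Y,\boldsymbol X]=(1-\epsilon)N_i$, so $N_i$ may be replaced in (3) by $N_i''/(1-\epsilon)$. The pair $(W,\boldsymbol X)$ is a function of $(W,\boldsymbol V,\boldsymbol N'')$, and $\boldsymbol N''$ is independent of $(W,\boldsymbol Y,\boldsymbol V)$. Jensen's inequality gives
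$$\mathcal I_{f_j}(g)\le\frac{\mathbb E\|\sum_iN_i''\,\nu_i[g]\|^2}{(1-\epsilon)^2\sigma^4}=\frac{\sum_i\mathbb E\|\nu_i[g]\|^2}{(1-\epsilon)\sigma^2}.\tag{6}$$

Let $\pi_i=d\mu_i/dP_Y$. The assumption on $g$ implies $\|P_Y[g\psi]\|\le\sqrt\lambda\|\psi\|_2$ for every scalar function $\psi$. Apply this to $\psi=w_i\pi_i\mathbf 1[w_i\le e^{t+1}]$, which satisfies $\|\psi\|_2^2\le e^{t+1}\sup\pi_i$. We get
$$\|\nu_i[g]\|^2\le\|\nu_i[g]\|\le\nu_i(w_i>e^{t+1})+\sqrt{\lambda e^{t+1}\sup\pi_i}.$$
Finally, $\mathbb E\sup\pi_i\le\int\sup_yp_{V|Y}(v|y)\,dv\le\Gamma$, where the integral includes a sum over cells. Substituting in (6) proves (5). ∎

The next lemma, proved in Appendix B, evaluates the right side of (4). Its partition does not depend on $n$ or on the class $\mathcal U$.

**Lemma 3.** *For every $\epsilon>0$, there are $\eta>0$ and a finite partition $\mathcal Q$ with the following property. If $\|f-f_0\|_\infty\le\eta$ and a code has $\mathcal D(f)\le D+\eta$, then*
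$$I_f(\boldsymbol Q;W|\boldsymbol X)\ge n(R_{WZ}(D)-\epsilon).$$

Thus, for the codes of Definition 2, large $n$ and $f_1\in\mathcal F_n$,
$$\int_0^\infty\Psi(t)\,dt\le n(\Delta+2\epsilon).\tag{7}$$

#### 3) Converse in Theorem 1

Write $\Upsilon=\Upsilon_k$. Let $\Sigma$ minimize $\operatorname{Tr}\Sigma^{-1}$ over the closed convex hull of the matrices $h(y)h(y)^T$. Differentiating toward $h(y)h(y)^T$ gives the usual optimality condition $h(y)^T\Sigma^{-2}h(y)\le\Upsilon$. Rotate the basis so that $\Sigma^{-1}=\operatorname{diag}(b_l)$. Then
$$\sum_lb_l=\Upsilon,\qquad\sum_lb_l^2h_l(y)^2\le\Upsilon,\qquad\sum_lb_l^2\le\Upsilon,$$
where the last inequality follows by integrating the second.

Let $b_l'=b_l\mathbf 1[b_l\le\ln\Upsilon]$, so that $\sum_lb_l'\ge\Upsilon-\Upsilon/\ln\Upsilon$. The function $g=(b_l'h_l/\sqrt\Upsilon)_l$ satisfies the assumptions of Lemma 2 with $\lambda=(\ln\Upsilon)^2/\Upsilon$.

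Take $t=(1-\epsilon)\ln\Upsilon$, and use $t\Psi(t)\le\int\Psi$ together with (5) and (7). For large $\Upsilon$ and then large $n$, every $f\in\mathcal F_n$ satisfies
$$\mathcal I_f(g)\le\mathcal I^*:=\frac{n(\Delta+3\epsilon)}{(1-\epsilon)^2\sigma^2\ln\Upsilon}.$$

Give the coefficients of $u$ independent smooth priors of width proportional to $1/\ln n$, chosen so that $f\in\mathcal F_n$. Their Fisher informations are $O(\ln^2n)$. The van Trees bound (11) of Appendix A, with $a_l=b_l'/\mathcal I^*$, yields
$$\sup_{\mathcal F_n}\mathcal E(f)\ge\frac\Upsilon{\mathcal I^*}\Big(1-\frac2{\ln\Upsilon}-o(1)\Big).$$
Letting $\epsilon\to0$ proves (a). Appendix C completes the proof of (b). ∎

#### 4) Converse in Theorem 2

First consider one class, and let $m=\phi n/\ln n$. Use the frequencies with $\epsilon\Omega\le\|2\pi\ell\|<\Omega$, and the prior
$$u=\sum_\ell\sqrt{v_\ell}\,\zeta_\ell h_\ell,\qquad v_\ell=(1-\epsilon)\frac{\sigma^2}m\frac{\gamma_\ell}{1-\gamma_\ell}.\tag{8}$$
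The $\zeta_\ell$ are i.i.d., with a smooth, symmetric, compactly supported density of variance one and Fisher information at most $1+\epsilon$.

By (1), $\mathbb E|u|_s^2\le(1-\epsilon+o(1))L$. Moreover, $|u|_s^2$ is a sum of $O(\Omega^d)$ independent terms of size $O(\Omega^{-d})$. Each $u(y)$ is sub-Gaussian with variance proxy $O(\Omega^d/m)$, and the Lipschitz constant of $u$ is polynomial in $n$. Hoeffding's inequality and a union bound over a grid show that $f\in\mathcal F_n$ except with probability $O(e^{-n^c})$, for some $c>0$.

We always have $\|u\|_2^2\le C\mathcal P(m)$, and we may project $\hat f-f_0$ onto this ball. The Bayes risk is therefore at most $\sup_{\mathcal F_n}\mathcal E+o(\mathcal P(m))$.

Let $g=(\gamma_\ell h_\ell)_\ell/(\sum\gamma_\ell^2)^{1/2}$, over the retained frequencies. Then $\|g\|=1$ everywhere, and we may take $\lambda=O(\Omega^{-d})=n^{-\alpha+o(1)}$. Apply (11) with $a_\ell=\sigma^2\gamma_\ell/m$ and use (1):
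$$\frac{\sup_{\mathcal F_n}\mathcal E}{\mathcal P(m)}\ge2-\alpha-O(\epsilon)-o(1)-(1-\alpha+o(1))\frac{\sigma^2\,\mathbb E\,\mathcal I_f(g)}m.\tag{9}$$
Achievability thus forces $\sigma^2\,\mathbb E\,\mathcal I_f(g)\ge(1-O(\epsilon))m$ for large $n$.

Now draw $f_1,\dots,f_J$ independently from the priors of the $J$ classes. When each lies in its neighborhood, let $\Psi$ be given by Lemma 2. Otherwise set $\Psi=0$. The latter event contributes $o(1)$ to each mean Fisher information, because $\mathcal I_f(g)\le n/\sigma^2$.

For $t\le(1-\epsilon)\alpha_j\ln n$, the last term of (5) for class $j$ is $o(n/\ln n)$. Hence, simultaneously for all $j$,
$$\mathbb E\Psi(t)\ge(1-O(\epsilon))\,\phi_j\frac n{\ln n}\qquad\text{for }0\le t\le(1-\epsilon)\alpha_j\ln n.$$
Integrating in $t$ and comparing with (7), we find that $\Delta+2\epsilon$ is at least $1-O(\epsilon)$ times the area in (2). Let $\epsilon\to0$. ∎

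### C. Comparison with existing works

With compressed responses, the scheme of [1] gives the parametric constant $k\sigma^2/(1-e^{-2R})$, to leading order in $n$. Theorem 1 shows that compressing the covariates in polynomial regression costs a further factor of order $\ln k$.

For $s=2$ and $d=1$, Theorem 2 replaces the order $n^{-4/5}$ by $(n/\ln n)^{-4/5}$. This order remains a lower bound for any design density bounded above and away from zero, since such a density changes $\lambda$ and the loss only by constant factors.

Applying the Gaussian test channel of [1] to the covariates would produce an errors-in-variables problem, for which convergence is only logarithmic [17]. The optimal code uses its surplus rate differently: it spends order $\ln n$ nats on each of order $n/\ln n$ samples.

### D. Regression-reconstruction trade-off

**Corollary 1.** *For one Sobolev class, the minimum rate for distortion $D$ and excess error $\mathcal P(\phi n/\ln n)$ is*
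$$R(D,\phi)=R_{WZ}(D)+\alpha\phi,$$
*the sum of the minimum rates of the two tasks taken separately.*

This is the case $J=1$ of Theorem 2. The sum is always achievable by concatenation, so the trade-off is as severe as possible. A code at the Wyner–Ziv limit cannot attain excess error $O((\ln n/n)^{1-\alpha})$. Conversely, a code with the optimal regression constant can only meet distortion levels with $R_{WZ}(D)=0$.

Theorem 2 also quantifies the cost of not knowing the smoothness at the encoder. Let $0=\alpha_0<\alpha_1<\dots<\alpha_J$. Suppose each class is to receive a fraction $r$ of the effective sample size that it would have alone, so that $\phi_j=r\Delta/\alpha_j$. By (2), the largest such fraction is
$$r=\Big(\sum_{j=1}^J\big(1-\alpha_{j-1}/\alpha_j\big)\Big)^{-1}.$$
As the exponents become dense in $[\alpha_1,\alpha_J]$, this tends to $1/(1+\ln(\alpha_J/\alpha_1))$.

## V. Analysis for arbitrary message lengths

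Let $\mathcal E^*(n,B)$ be the infimum over $(n,B)$ codes of $\sup_{f\in\mathcal S(s,L)}\mathcal E(f)$. There is now no localization and no distortion constraint.

**Theorem 3 (Effective sample size).** *As $\min\{n,B\}\to\infty$, with no relation imposed between $n$ and $B$,*
$$\mathcal E^*(n,B)\sim\mathcal P(m),\qquad m=\min\Big\{n,\ \frac{2s+d}d\cdot\frac B{\ln B}\Big\}.\tag{10}$$

*Proof.* Apply Lemma 1 to $\lfloor(1-\epsilon)m\rfloor$ samples. Their description has length $(1-\epsilon+o(1))\alpha m\ln m\le B$, and letting $\epsilon\to0$ gives the upper bound. The converse is proved in Appendix E. ∎

In particular, the uncompressed constant is attained if and only if $B/n\ge(1-o(1))\alpha\ln n$. At the other extreme, an unlimited supply of samples does not increase the value of a message.

The latter statement needs a separate argument. When $n$ is very large, the responses alone reveal the distribution of $f(Y)$ very accurately, and the last term of (5) is no longer negligible. Appendix E uses a discrete prior about which this distribution carries little information.

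## VI. Conclusion

The absence of a trade-off between reconstruction and regression depends on which variable is compressed. When it is the covariate, regression loses a logarithmic factor in sample size and shares no rate with reconstruction. To first order, no block code improves on a Wyner–Ziv code followed by a fine description of a subsample.

Our results assume Gaussian noise, and the non-parametric constants assume a uniform design. Theorem 1 is sharp as $k\to\infty$, and it does not determine $c_k(R,D)$ for a fixed $k$.

## Appendix A. Preliminary theorems

**Wyner–Ziv theorem [18].** For the source and bounded distortion of Section III, $R_{WZ}$ is finite and convex, hence continuous, on $(0,\infty)$. For every $\epsilon>0$, some block code has rate at most $R_{WZ}(D)+\epsilon$ and distortion at most $D+\epsilon$.

**Van Trees inequality [19].** Let $f=f_0+\sum_l\theta_lh_l$, with the $h_l$ bounded and orthonormal. Let the $\theta_l$ be independent, with smooth compactly supported densities of finite Fisher informations $I_l$. Every estimator satisfies $\mathbb E(\hat\theta_l-\theta_l)^2\ge1/(I_l+\mathbb E\,\mathcal I_f(h_l))$. The regularity conditions hold because, given $W$, the law of $\boldsymbol X$ is a Gaussian mixture with bounded means that are affine in $\theta$. Bessel's inequality and $1/z\ge2a-a^2z$ then give, for any numbers $a_l$,
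$$\mathbb E\|\hat f-f\|_2^2\ge\sum_l(2a_l-a_l^2I_l)-\mathbb E\,\mathcal I_f\big((a_lh_l)_l\big).\tag{11}$$

**Continuity of conditional entropy [20].** Suppose $Q$ takes at most $S$ values, and two laws of $(Q,Z)$ are within total variation $\tau\le1/2$. Then the two values of $H(Q|Z)$ differ by $O(\tau\ln(S/\tau))$, whatever the alphabet of $Z$.

**Christoffel functions [21], [22].** Let $q$ be a continuous positive density on $[0,1]$, and let $\mathcal K_k^q(y)$ be the sum of the squares of its first $k$ orthonormal polynomials. Then
$$\mathcal K_k^q/k\to\rho/q\ \text{ locally uniformly on }(0,1),\qquad\mathcal K_k^q\le C_q\,k\rho.\tag{12}$$
The inequality follows by comparison with the uniform weight and Bernstein's bound on Legendre polynomials [23, Theorem 7.3.3].

## Appendix B. Proof of Lemma 3

Choose $\mathcal Q$ with $O(\eta^{-d-1})$ cells of diameter at most $\eta$, on each of which $f_0$ varies by at most $\eta$. We may assume $\hat Y_i\in[0,1]^d$.

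Let $T$ be an independent uniform index. Set $U=(T,W,(X_i)_{i\ne T})$ and $(Y,Q,X)=(Y_T,Q_T,X_T)$. Then $U-Y-X$ is a Markov chain, $\hat Y_T=\hat y(U,X)$ for some map $\hat y$, and
$$I(\boldsymbol Q;W|\boldsymbol X)\ge\sum_i\big(H(Q_i|X_i)-H(Q_i|W,\boldsymbol X)\big)=nI(Q;U|X).$$

Draw $(Y',Q',X')$ from the model $f_0$, and draw $U'$ from $P_{U|Q}(\cdot|Q')$. The pairs $(Q,U)$ and $(Q',U')$ have the same law. Given a common value of these pairs, $X$ and $X'$ are mixtures of Gaussians of variance $\sigma^2$, and any mean in the first mixture is within $2\eta$ of any mean in the second. The laws of $(Q,U,X)$ and $(Q',U',X')$ are therefore within total variation $\eta/\sigma$.

Since the cells have diameter at most $\eta$, it follows that $\mathbb E\|Y'-\hat y(U',X')\|^2\le D+C\eta$. By Appendix A,
$$R_{WZ}(D+C\eta)\le I(Y';U'|X')=I(Q';U'|X')\le I(Q;U|X)+O(\eta\ln(1/\eta)).$$
Take $\eta$ small and use the continuity of $R_{WZ}$. ∎

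## Appendix C. Proof of Theorem 1(b)

Let $h_l$ be the orthonormal polynomials of $p$, and let $\Theta=\int\sqrt{p\rho}$.

*Lower bound.* By truncation and the Weierstrass theorem, there is a polynomial $\psi$, divisible by $y(1-y)$, such that
$$|\psi|\le(1-\epsilon)\sqrt{p/\rho},\qquad\int\psi\rho\ge(1-2\epsilon)\Theta.$$
Let $g_l=\psi h_l/\sqrt k$ for $l<k-\deg\psi$, and $g_l=0$ for the remaining $l<k$. Then $g=Ah$ for a $k\times k$ matrix $A$.

By (12), $\|g\|\le1$ everywhere for large $k$. Here the limit in (12) is used away from the endpoints and the inequality near them. Dominated convergence gives $\operatorname{Tr}A\sim\sqrt k\int\psi\rho$. For any design $\mu$, the Cauchy–Schwarz inequality gives
$$(\operatorname{Tr}A)^2\le\operatorname{Tr}(A\Sigma_\mu A^T)\operatorname{Tr}\Sigma_\mu^{-1}\le\operatorname{Tr}\Sigma_\mu^{-1}.$$
Hence $\liminf\Upsilon_k/k\ge\Theta^2$, and part (a) gives the lower bound.

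*Coding scheme.* Truncating and normalizing $\sqrt{p\rho}$ gives a continuous positive density $q$ with $\int p\rho/q\le(1+\epsilon)\Theta^2$. Let $\Lambda=\sup q/p$ and $K=\lceil k\ln k\rceil$. Divide $[0,1]$ at the points $y_j=\sin^2(\pi j/2K)$.

Among the first $\lceil2\Lambda m\rceil$ samples, the encoder accepts sample $i$ with probability $q(Y_i)/(\Lambda p(Y_i))$. It sends the acceptance pattern and the cells of the first $m$ accepted samples. Given the pattern, these samples are i.i.d. with density $q$. The probability that fewer than $m$ are accepted is exponentially small in $m$, and in that case the receiver outputs $f_0$.

For large $k$, the choice $m=\lfloor n\Delta/((1+\epsilon)\ln k)\rfloor$ uses at most $n$ samples and at most $n\Delta$ nats.

*Generalization error.* Let a bar denote conditional expectation under $q$ given the cell, and let $\bar\Sigma=\mathbb E_q[\bar h\bar h^T]$. For $u=\beta^Th$, define
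$$\hat\beta=\bar\Sigma^{-1}\frac1m\sum_i\bar h(Y_i)\big(X_i-\bar f_0(Y_i)\big),$$
where the sum is over the described samples. This estimator is unbiased, and
$$\mathbb E\|\hat\beta-\beta\|^2\le\frac{\sigma^2+\|f-\bar f_0\|_\infty^2}m\operatorname{Tr}\bar\Sigma^{-1}.$$
The term $\|f-\bar f_0\|_\infty$ vanishes uniformly on $\mathcal F_n$ as $n\to\infty$ and then $k\to\infty$.

It remains to compare $\bar\Sigma$ with $\Sigma_q$. On any interval, the Legendre operator has eigenvalues $l(l+1)$. Also, $(y-y_j)(y_{j+1}-y)\le CK^{-2}y(1-y)$ on each cell. For a polynomial $v$ of degree less than $k$, these two facts give
$$\sum_j\min_c\int_{y_j}^{y_{j+1}}(v-c)^2\le\frac12\sum_j\int_{y_j}^{y_{j+1}}(y-y_j)(y_{j+1}-y)\,v'^2\le\frac C{K^2}\int_0^1y(1-y)\,v'^2\le\frac{Ck^2}{K^2}\int_0^1v^2.$$
Since $q$ is bounded above and away from zero, $\bar\Sigma\succeq(1-O(\ln^{-2}k))\Sigma_q$. Finally, (12) gives $\operatorname{Tr}\Sigma_q^{-1}=\int\mathcal K_k^q\,p\sim k\int p\rho/q$. Substituting the value of $m$ and letting $\epsilon\to0$ completes the proof. ∎

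## Appendix D. Proof of Lemma 1

Let $e_\ell(y)=e^{2\pi\mathrm i\ell^Ty}$, and let $\tilde e_\ell(y)$ be its value at the center of the cube containing $y$. For indices with $\|\ell\|_\infty<K/2$, the $\tilde e_\ell$ are orthonormal, and
$$\langle e_{\ell'},\tilde e_\ell\rangle=c_\ell\mathbf 1[\ell=\ell'],\qquad c_\ell=\prod_{j=1}^d\frac{\sin(\pi\ell_j/K)}{\pi\ell_j/K}.$$
Hence $\langle u,\tilde e_\ell\rangle=c_\ell u_\ell+r_\ell$, where Bessel's inequality, applied to the remaining frequencies of $u$, gives
$$\sum_\ell|r_\ell|^2\le L(\pi K)^{-2s}=o(\mathcal P(m)).$$

Let $\tilde f$ be constant on each cube. From $m'$ fresh samples, the receiver can compute
$$\hat z_\ell=\langle\tilde f-f_0,\tilde e_\ell\rangle+\frac1{m'}\sum_i\big(X_i-\tilde f(Y_i)\big)\overline{\tilde e_\ell(Y_i)}.$$
This is unbiased for $\langle u,\tilde e_\ell\rangle$, with variance at most $(\sigma^2+\|f-\tilde f\|_2^2)/m'$.

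First use $\lfloor m/\ln m\rfloor$ samples and $\tilde f=0$. Then redefine $\tilde f$ as the cube average of $f_0$ plus $\sum_{\|\ell\|\le\ln m}\hat z_\ell\tilde e_\ell$. We have $\mathbb E\|f-\tilde f\|_2^2\to0$ uniformly. Indeed, the total variance is $O((\ln m)^{d+1}/m)$, the Fourier tail of $u$ vanishes uniformly, and $\|e_\ell-\tilde e_\ell\|_\infty=O(\ln m/K)$ for these frequencies.

Recompute $\hat z_\ell$ on the remaining samples with this $\tilde f$, and output
$$\hat f=f_0+\sum_{\ell:\gamma_\ell>0}\gamma_\ell c_\ell^{-1}\hat z_\ell e_\ell.$$
Here $c_\ell\to1$ uniformly. The squared bias is at most $L\Omega^{-2s}+o(\mathcal P(m))$, and the variance is at most $(1+o(1))\frac{\sigma^2}m\sum\gamma_\ell^2$. By (1), their sum is $(1+o(1))\mathcal P(m)$. ∎

## Appendix E. Converse in Theorem 3

By passing to subsequences, we may assume that the same term always attains the minimum in (10). If $m=n$, the derivation of (9) applies unchanged, and $\mathcal I_f(g)\le n/\sigma^2$ gives the result. Assume from now on that $m=B/(\alpha\ln B)$, and write $\mathcal P=\mathcal P(m)$.

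We fix, in this order, a small $\epsilon$, a function $\chi$, a large $\omega$ and a large integer $T$. Then $B\to\infty$. Constants may depend on these four choices, except those in $O(\epsilon)$.

### A. A discrete prior

Let $0\le\chi\le1$ be smooth and compactly supported in $(0,1)^d$, with $\|1-\chi\|_2^2\le\epsilon^{s+2}$. Divide $[0,1]^d$ into $b^d$ equal cubes, where $b=\lfloor\Omega/\omega\rfloor$. Let $\chi_A$ be the rescaled copy of $\chi$ on the cube $A$.

Use the frequencies with $\epsilon\omega\le\|2\pi\ell\|<\omega$. In this appendix, $\gamma_\ell=1-\|2\pi\ell/\omega\|^s$, and $v_\ell$ is defined from it as in (8). The functions $h_{A\ell}(y)=b^{d/2}h_\ell(by)\mathbf 1[y\in A]$ are orthonormal. With independent uniform signs $\xi_{A\ell t}$, set
$$f=\sum_{A,\ell}\theta_{A\ell}\,\chi_Ah_{A\ell},\qquad\theta_{A\ell}=\sqrt{v_\ell/T}\,\sum_{t=1}^T\xi_{A\ell t}.$$
For large $\omega$, Riemann sums and the bound $1-\gamma_\ell\ge\epsilon^s$ give
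$$\frac{\sigma^2b^d}m\sum_\ell\gamma_\ell=(1+O(\epsilon))\mathcal P,\qquad\mathbb E\Big\|f-\sum_{A,\ell}\theta_{A\ell}h_{A\ell}\Big\|_2^2\le2\epsilon^2\mathcal P.\tag{13}$$

We check that $f\in\mathcal S(s,L)$ with probability tending to one. As $b\to\infty$,
$$|\chi_Ah_{A\ell}|_s^2+|\chi_Ah_{A,-\ell}|_s^2\sim2b^{2s}\int\|2\pi z\|^{2s}|\hat\chi(z-\ell)|^2dz.$$
For large $\omega$, the integral is at most $(1+\epsilon/4)\|2\pi\ell\|^{2s}$ for all retained frequencies. As in Section IV-B, this gives $\mathbb E|f|_s^2\le(1-\epsilon/2)L$.

The quantity $|f|_s^2$ is a quadratic form in the $\theta_{A\ell}$ with operator norm $O(b^{2s})$. For integer $s$, this follows from the disjointness of the cubes, and for other $s$ it follows by Hölder's inequality. There are $O(b^d)$ independent centered coefficients of size $O(m^{-1/2})$, so the variance of $|f|_s^2$ is $O(b^{4s+d}/m^2)=O(b^{-d})$.

Finally, $\|f\|_\infty^2\le C\mathcal P$ always. Projecting $\hat f$ as in Section IV-B, we conclude that for every code the Bayes risk is at most $\sup_{\mathcal S(s,L)}\mathcal E+o(\mathcal P)$.

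### B. Information about one layer of signs

Fix a pair $\pm\ell$ and an index $t$. Let $\xi$ be the vector of the $2b^d$ corresponding signs, and let $\Xi$ collect all the other signs. Put $\delta^2=v_\ell/T$. We claim that
$$I(\xi;W,\boldsymbol X|\Xi)\le(1+o(1))\,b^d\delta^2m/\sigma^2.\tag{14}$$
The right side has order $b^d$.

Condition on $\Xi$, and group together the cubes on which $\Xi$ has the same pattern. The number of patterns is constant. Thus every group contains at least $b^d/C$ cubes, except with probability exponentially small in $b^d$. The exceptional event contributes $o(1)$ to (14), so we exclude it.

Let $V_i$ specify the group of the cube containing $Y_i$ and the relative position of $Y_i$ in that cube. Then $\mu_i=P_{Y_i|V_i}$ is uniform on one point in each cube of the group. Moreover, $f=f^0+\xi^Tg$, where $f^0(Y_i)$ is a function of $V_i$ and $g=(\delta\chi_Ah_{A,\pm\ell})_A$. Set $X_i'=\xi^Tg(Y_i)+N_i$. Since $\xi$ is independent of $(W,\boldsymbol V)$,
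$$I(\xi;W,\boldsymbol X)\le I(\xi;\boldsymbol X',\boldsymbol V)+I(W;\boldsymbol X'|\boldsymbol V,\xi).\tag{15}$$

The law of $(\boldsymbol X',\boldsymbol V)$ depends on $\xi$ only through the number of cubes in each group that carry each of the four sign pairs. The first term of (15) is therefore $O(\ln b)$, **for every $n$**.

For the second term, let $\nu_i=P_{Y_i|W,Y^{i-1},\boldsymbol V}$. This law does not depend on $\xi$, and
$$\sum_i\mathbb E\,\mathsf D(\nu_i\|\mu_i)=I(\boldsymbol Y;W|\boldsymbol V)\le B.\tag{16}$$
Let $z=\xi^Tg/\sigma$, and let $P_\nu$ be the law of $z(Y)+N/\sigma$ when $Y$ has law $\nu$. The chain rule and data processing give
$$I(W;\boldsymbol X'|\boldsymbol V,\xi)\le\sum_iI(X_i';W,Y^{i-1}|\boldsymbol V,\xi)=\sum_i\mathbb E\,\mathsf D(P_{\nu_i}\|P_{\mu_i}).\tag{17}$$

We bound one term and omit its index. We have $|z|\le\tau$, where $\tau=2b^{d/2}\delta/\sigma$ decays as a power of $B$. Taylor's formula gives
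$$r(x):=\frac{dP_\nu}{dP_\mu}(x)-1=\frac{(\nu-\mu)[e^{xz-z^2/2}]}{\mu[e^{xz-z^2/2}]}=x\,(\nu-\mu)[z]+O\big(\tau^2\|\nu-\mu\|_1e^{C|x|}\big).$$
Integrate the inequality $(1+r)\ln(1+r)-r\le r^2/2+|r|^3$ against $P_\mu$. Using $|(\nu-\mu)[z]|\le\tau\|\nu-\mu\|_1$ and $\|\nu-\mu\|_1^2\le2\mathsf D(\nu\|\mu)$, we obtain
$$\mathsf D(P_\nu\|P_\mu)\le\tfrac12\big((\nu-\mu)[z]\big)^2+C\tau^3\,\mathsf D(\nu\|\mu).\tag{18}$$
The average over $\xi$ of the first term on the right is
$$\frac{\|(\nu-\mu)[g]\|^2}{2\sigma^2}\le\frac{b^d\delta^2}{\sigma^2}\sum_A\big(\nu(A)-\mu(A)\big)^2.\tag{19}$$

Let $S$ be the size of the group. The ratio
$$\frac{w\ln w-w+1}{(w-1)^2}=\int_0^1\frac{(1-x)\,dx}{1+x(w-1)}$$
decreases in $w$, so it is at least $(\ln S-1)/S$ on $[0,S]$. Applying this to $w=S\nu(A)$ and summing over the group gives
$$\sum_A\big(\nu(A)-\mu(A)\big)^2\le\frac{\mathsf D(\nu\|\mu)}{\ln S-1}.\tag{20}$$
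We have $\ln S\sim\alpha\ln B$ and $\tau=o(1/\ln B)$. Combining (15)–(20) proves (14).

### C. From signs to the generalization error

Fix $\pm\ell$. Let $\theta=\delta\sum_t\xi_t$ be the vector of its $2b^d$ coefficients, and let $\hat\theta=\mathbb E[\theta|W,\boldsymbol X]$. For random vectors of this length, write $\langle a,a'\rangle_*=\mathbb E[a^Ta']/(2b^d)$.

Let $\bar\xi_t$ be the conditional mean of $\xi_t$ given $(W,\boldsymbol X)$ and all the other signs. The entries of $\xi_t$ are independent, so Pinsker's inequality for each entry and (14) give
$$\|\bar\xi_t\|_*^2\le(1+o(1))\,\delta^2m/\sigma^2.$$

Set $e=\|\theta-\hat\theta\|_*^2$ and $c=1-e/v_\ell\in[0,1]$. Orthogonality of the conditional mean gives
$$\langle\hat\theta,\theta\rangle_*=cv_\ell,\qquad\|\hat\theta-c\theta\|_*^2=ce.$$
The vector $\theta-\delta\xi_t$ is a function of the other signs and is independent of $\xi_t$. Hence
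$$\langle\hat\theta,\xi_t\rangle_*=\big\langle\hat\theta-c(\theta-\delta\xi_t),\,\bar\xi_t\big\rangle_*\le(\sqrt{ce}+c\delta)\,\|\bar\xi_t\|_*.$$
Multiply by $\delta$, sum over $t$, and use $T\delta^2=v_\ell$. This gives
$$\sqrt{1-e/v_\ell}\le(1+o(1))\big(\sqrt e+\sqrt{v_\ell/T}\big)\frac{\sqrt m}\sigma.$$
The number $mv_\ell/\sigma^2$ is a positive constant independent of $T$. Therefore, for large $T$ and then large $B$,
$$e\ge(1-\epsilon)\Big(\frac1{v_\ell}+\frac m{\sigma^2}\Big)^{-1}\ge(1-\epsilon)^2\,\frac{\sigma^2\gamma_\ell}m.$$

Sum this bound over all frequencies and cubes. By Bessel's inequality, the triangle inequality and (13), every predictor has Bayes risk at least $(1-O(\epsilon))\mathcal P$. Letting $\epsilon\to0$ completes the proof. ∎
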